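# Estimating Permanents of Flat Tensors by Importance Sampling without Nesting

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential importance sampling admits accuracy guarantees when it is guided by a nesting upper bound, but tight nesting bounds are hard to find. We show that a bound holding only on average over the order of the sampling steps is enough: it yields an exact sampler with essentially the same acceptance rate. We apply this to permanents of nonnegative tensors of any fixed order $k$ and, more generally, to weighted sums over the perfect matchings of $k$-uniform hypergraphs. Call an instance on $n$ vertices *flat* if the weights at every vertex sum to $1+O(1/n)$ and every weight is $O(n^{1-k})$. We give a fully polynomial randomized approximation scheme for all flat instances, with no assumption on the pattern of zeros. The analysis rests on a lower bound of van der Waerden type. In particular, a $D$-regular $k$-uniform hypergraph of any fixed positive density has either no perfect matching or, up to a polynomial factor, $(D/\mathrm e^{k-1})^{n/k}$ of them. In the latter case, one can be drawn uniformly in expected polynomial time. The degrees of the polynomials depend on $k$ and the flatness constant.

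## 1. Introduction

Sequential importance sampling (SIS) estimates a weighted sum by building a random object step by step and dividing its weight by the probability of the choices made. The estimator is unbiased, but rare samples of large weight can make it misleading. To obtain an $(\epsilon,\delta)$*-approximation*, whose relative error exceeds $\epsilon$ with probability at most $\delta$, we need to control such samples.

Harviainen & Koivisto (2024) do so with upper bounds that are *nesting*: the bound of a subproblem is at least the sum of the bounds of its children (Huber, 2006; Kuck et al., 2019). The number of samples is then governed by the ratio of the bound to the true sum. They observe that naive nesting bounds can overestimate the importance weights badly, and suggest that a general way to analyze them more tightly could give approximation schemes for other hard problems.

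A natural test case is the permanent of a tensor of order $k\ge3$ or, more generally, the weighted number of perfect matchings of a $k$-uniform hypergraph. Here even positivity is NP-hard to decide. For matrices, nesting bounds were first used to sample from dense regular bipartite graphs (Huber, 2006). Does polynomial-time sampling extend to all dense regular hypergraphs, and to their weighted analogues?

Two obstacles stand in the way. The naive nesting bound is too large by an exponential factor. Moreover, van der Waerden's lower bound, on which the analysis for matrices relies, fails for tensors: a dense regular hypergraph may have no perfect matching at all.

We overcome both. First, we replace nesting by a condition on the geometric mean of the weights over the orders in which an object can be built. This is what the random-order entropy method proves, and we show that it suffices for exact sampling (Theorem 2.4). Second, we prove that on *flat* instances, which are balanced and have no weight much above the average, a bound of van der Waerden type holds up to a polynomial factor and the weights of a bounded number of edges (Theorem 3.3).

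Together, these give our main result: a fully polynomial randomized approximation scheme (FPRAS) for all flat instances, for every fixed order and flatness constant (Theorem 3.4). We assume no degree threshold, expansion, divisibility condition, or lower bound on the weights. Earlier estimates for dense hypergraphs require all weights to be within a constant factor of each other (Barvinok & Samorodnitsky, 2011) or a minimum degree that forces a perfect matching (Kwan et al., 2024). They determine the sum within factors $n^{O(1)}$ and $\mathrm e^{o(n)}$, respectively.

## 2. Importance Sampling with Entropy Bounds

We first describe proposals that can reach an object in several ways. We then introduce entropy bounds and turn them into samplers.

### 2.1. Routes

Let $\Omega$ be a finite set with weights $a(\omega)>0$ and total weight $a(\Omega)$. Each object $\omega$ has a finite set of *routes* and a positive distribution $\kappa_\omega$ on them. Typically, a route is an ordering of the parts of $\omega$. A *proposal* either fails or outputs an object $\omega$ with one of its routes $\pi$, each pair having probability $q(\omega,\pi)>0$. The importance weight is

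$$Y(\omega,\pi):=\frac{a(\omega)\,\kappa_\omega(\pi)}{q(\omega,\pi)}.$$

We assume that we can sample from $q$ and $\kappa_\omega$ and evaluate $Y$. A *route evaluation* means drawing $\pi\sim\kappa_\omega$ and computing $Y(\omega,\pi)$.

### 2.2. Entropy Bounds

**Definition 2.1.** A number $U$ is an *entropy bound* if $\mathbb E_{\pi\sim\kappa_\omega}\log Y(\omega,\pi)\le\log U$ for every $\omega\in\Omega$.

For example, take a binary matrix with row sums $d_i\ge1$. Visit the rows in a uniformly random order, and let row $i$ choose uniformly among the $N_i$ unused columns in which it has a one. Then $Y=\prod_iN_i$. For a fixed permutation of positive weight, $N_i$ is uniform on $\{1,\dots,d_i\}$. Hence Brégman's bound $\prod_i(d_i!)^{1/d_i}$ is an entropy bound. This is the argument of Radhakrishnan (1997).

Individual weights may be far above an entropy bound. We only need a crude bound from below: fix $L\ge1$ such that $Y\ge U\mathrm e^{-L}$ always. In our applications, $L$ is polynomial in the input length.

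**Lemma 2.2.** *If $U$ is an entropy bound, then every $\omega$ satisfies*

$$g(\omega):=\mathbb E_{\pi\sim\kappa_\omega}\min\{U/Y(\omega,\pi),\,L+1\}\ge1.$$

*Proof.* Let $\xi=\log(U/Y)$. Then $\xi\le L$ and $\mathbb E\xi\ge0$. Both $\mathrm e^\xi$ and $L+1$ are at least $1+\xi$. □

### 2.3. Guarantees

We cannot compute $g(\omega)$, but a Bernoulli factory lets us divide by it.

**Lemma 2.3** (Huber, 2016)**.** *Let $A>1$ and $0<\gamma<1$. Given a coin of unknown bias $p$ with $Ap\le1-\gamma$, a coin of bias $Ap$ can be simulated with at most $9.5A/\gamma$ flips on average.*

**Algorithm 1** One trial with an entropy bound

```
Input: Entropy bound U, parameters L and λ.
Draw (ω, π) from q; reject if the proposal fails
Reject with probability 1 − min{1, (L+1)·Y(ω,π)/U}
Accept ω with probability (1−λ)/g(ω); otherwise reject
```

**Theorem 2.4.** *Let $U$ be an entropy bound, let $Y\ge U\mathrm e^{-L}$, and let $0<\lambda\le1/2$. Algorithm 1 accepts each $\omega$ with probability exactly $(1-\lambda)a(\omega)/U$. It can be implemented with one proposal and $O(L^2/\lambda)$ route evaluations on average.*

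*Proof.* The last line is reached with object $\omega$ with probability

$$\sum_\pi q(\omega,\pi)\min\Big\{1,\frac{(L+1)Y(\omega,\pi)}{U}\Big\}=\frac{a(\omega)g(\omega)}U.$$

This gives the acceptance probability.

One route evaluation provides a coin of bias $p=g(\omega)/(L+1)$. We need a coin of bias $c/p$, where $c=(1-\lambda)/(L+1)$. By Lemma 2.2,

$$\theta:=\frac{1-p}{1-c}\le1-\frac{\lambda}{L+1}.$$

Thus Lemma 2.3 simulates a $\theta$-coin with $O(L/\lambda)$ evaluations. Draw $J\ge0$ with $\Pr(J=j)=c(1-c)^j$, and accept if $J$ independent $\theta$-coins all show heads. This happens with probability $\sum_jc(1-p)^j=c/p$, and $\mathbb EJ=O(L)$. □

Accepted objects are therefore exact samples. If $a(\Omega)>0$, the stopping rule of Dagum et al. (2000) gives an $(\epsilon,\delta)$-approximation after $O(U/a(\Omega)\cdot\epsilon^{-2}\log\delta^{-1})$ trials on average, as it would for a nesting bound of the same value. For instance, Brégman's bound can be used without first weakening it to make it nest.

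## 3. Estimating the Permanent of a Tensor

We next define flat instances and give an entropy bound for them. We then state the matching lower bound and derive the approximation scheme.

### 3.1. Flat Weightings

Fix $k\ge2$. A *weighting* $x$ assigns a number $x_e\ge0$ to every $k$-subset $e$ of an $n$-element set $V$. The sets of positive weight are *edges*. A *matching* $M$ is a set of disjoint edges and has weight $x(M):=\prod_{e\in M}x_e$. We write $V(M)$ for the vertices it covers, and define

$$\operatorname{per}x:=\sum_{M:\,V(M)=V}x(M).$$

If $V$ has $k$ equal parts and every edge has one vertex in each, this is the permanent of a tensor of order $k$. The *degree* of a vertex is $d(v):=\sum_{e\ni v}x_e$.

**Definition 3.1.** For an integer $C\ge1$, a weighting is *$C$-flat* if $x_e\le Cn^{1-k}$ for all $e$ and $|d(v)-1|\le C/n$ for all $v$.

Deleting $j$ vertices from a $C$-flat weighting leaves a $(j+1)C$-flat one. Neither condition alone makes the problem tractable for $k=3$. The first can be met by multiplying all weights by a small number. The second holds, with weights $1/3$, for 3-regular hypergraphs, where the existence of a perfect matching is NP-complete (Gonzalez, 1985).

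As with matrices, an input $a$ may be balanced beforehand. Setting $x_e=a_e\prod_{v\in e}\rho_v$ multiplies the permanent by $\prod_v\rho_v$. Suppose that some such $x^*$ is $C$-flat with all degrees one, and that its values $|\log\rho_v|$ are polynomially bounded. The function $F=\sum_ex_e-\sum_v\log\rho_v$ is convex in $\log\rho$, and

$$F(x)-F(x^*)=\sum_e\Big(x_e-x_e^*-x_e^*\log\frac{x_e}{x_e^*}\Big)\ge\sum_e\big(\sqrt{x_e}-\sqrt{x_e^*}\big)^2 .$$

Minimizing $F$ to within $n^{-5k}$ therefore finds a $2C$-flat scaling in polynomial time.

Unless stated otherwise, we assume that $k$ divides $n$, and write

$$m:=n/k,\qquad\Gamma:=\mathrm e^{-(k-1)m},\qquad W(S):=\sum_{e\subseteq S}x_e .$$

### 3.2. An Entropy Bound

The objects are the perfect matchings, and a route is a uniformly random ordering of the $m$ edges. We use the greedy proposal.

**Algorithm 2** Greedy proposal

```
Input: A weighting x on V.
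S ← V
while S is not empty do
    if W(S) = 0 then fail
    Draw e ⊆ S with probability x_e / W(S)
    S ← S \ e
return the drawn edges in order
```

If $S_t$ is the set that remains when $t$ edges are still to be drawn, then $Y=\prod_{t=1}^mW(S_t)/m!$. The naive bound $W(S_t)^t$ on the weight of the ordered completions is nesting and gives $Y\le W(V)^m/m!$, which is about $\mathrm e^m$. Averaging over the routes improves this by a factor of about $\mathrm e^n$.

**Lemma 3.2.** *Let $x$ be $C$-flat and $c=2Ck^{2k+1}$. Then*

$$U:=\Big(\frac{m!}{m^m}\Big)^{k-1}\prod_{t=1}^m\Big(1+\frac ct\Big)\le n^{O(1)}\Gamma$$

*is an entropy bound for Algorithm 2. In particular, $\operatorname{per}x\le U$.*

*Proof.* Fix a perfect matching $M$. The set $S_t$ is the union of $t$ random edges of $M$. A $k$-set that meets exactly $j$ edges of $M$ lies in $S_t$ with probability at most $(t/m)^j$, and there are at most $k^{2k}m^j$ such sets. We use $W(V)\le m+C$ for $j=k$ and the bound on individual weights for $j<k$:

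$$\mathbb E\,W(S_t)\le(m+C)\Big(\frac tm\Big)^k+Cn^{1-k}k^{2k}\sum_{j<k}t^j\le\frac{t^k}{m^{k-1}}\Big(1+\frac ct\Big).$$

Jensen's inequality gives $\mathbb E\log Y\le\log U$. The last claim follows from Theorem 2.4 as $\lambda\to0$. □

Since $Y\ge x_{\min}^m/m!$, where $x_{\min}$ is the least positive weight, we may take $L$ polynomial in the input length.

### 3.3. The Approximation Scheme

Order the edges by weight, breaking ties in a fixed way. Let $B_r(M)$ consist of the $r$ lightest edges of $M$. We prove the following theorem in Section 4.

**Theorem 3.3.** *For all $k$ and $C$ there is an integer $r$ such that every $C$-flat weighting with $m\ge r$ has the following properties.*

1. *The matchings with at least $m-r$ edges have total weight at least $n^{-r}\Gamma$.*
2. *Every perfect matching $M^*$ satisfies $\operatorname{per}x\ge n^{-r}\,\Gamma\,x(B_r(M^*))$.*

The last factor is needed. Two odd cliques joined by a single very light edge form a flat instance whose permanent is proportional to the weight of that edge.

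**Theorem 3.4.** *Fix $k$ and $C$. Given a $C$-flat weighting with rational weights, an $(\epsilon,\delta)$-approximation of $\operatorname{per}x$ can be computed in expected time $\epsilon^{-2}\log\delta^{-1}$ times a polynomial in the input length. The output is always zero if $\operatorname{per}x=0$.*

*If, in addition, $\operatorname{per}x>0$ and all positive weights are at least $n^{-b}$ for a fixed $b$, then a perfect matching can be drawn with probability exactly proportional to its weight in expected polynomial time.*

*Proof.* Instances of bounded size are solved by enumeration. Under the assumptions of the second claim, Theorem 3.3 gives $\operatorname{per}x\ge n^{-r-br}\Gamma$. By Theorem 2.4 and Lemma 3.2, a trial with $\lambda=1/2$ then succeeds with probability at least $n^{-O(1)}$.

For the first claim, we enumerate the matchings $B$ with $r$ edges. The restrictions of $x$ to the sets $V\setminus V(B)$ are $(kr+1)C$-flat, so they share an entropy bound $U'\le n^{O(1)}\Gamma$. Run one trial with $\lambda=1/2$ on each. Let $I_B$ indicate that the trial accepts a matching $M$ with $B_r(M\cup B)=B$, and put

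$$T:=2U'\sum_Bx(B)\,I_B .$$

Every perfect matching is counted for exactly one $B$, so $\mathbb ET=\operatorname{per}x$. If $I_B=1$, then Theorem 3.3 gives $x(B)\le n^r\operatorname{per}x/\Gamma$. There are at most $n^{kr}$ terms, and hence

$$0\le T\le n^{O(1)}\operatorname{per}x,$$

with an exponent depending only on $k$ and $C$. By the Chernoff bound, it suffices to average $n^{O(1)}\epsilon^{-2}\log\delta^{-1}$ copies of $T$. □

Giving every edge of a regular hypergraph the same weight yields the following.

**Corollary 3.5.** *Fix $k$ and $\gamma>0$. A $D$-regular $k$-uniform hypergraph with $D\ge\gamma n^{k-1}$ has either no perfect matching or $n^{\pm O(1)}(D/\mathrm e^{k-1})^{n/k}$ of them. Their number has an FPRAS, and if they exist, one can be drawn uniformly in expected polynomial time.*

**Corollary 3.6.** *Fix $k$ and $C$. There is an FPRAS for the total weight of the matchings with exactly $j$ edges in a $C$-flat weighting, where $j$ is part of the input and $k$ need not divide $n$.*

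*Proof.* Let $1\le j\le n/k$, and write $n-kj=(k-1)u+t$ with $0\le t<k-1$. Delete $t$ vertices, leaving $n'$, and multiply all weights by $kj/n'$. Add $u$ new vertices, each forming an edge of weight $\binom{n'}{k-1}^{-1}$ with every $(k-1)$-set of old vertices. The result is $O(1)$-flat, and each of its perfect matchings has exactly $j$ old edges. Summed over the deleted sets, its permanent equals the desired quantity times

$$\Big(\frac{kj}{n'}\Big)^j\binom{n'}{k-1}^{-u}\frac{(n-kj)!}{t!\,(k-1)!^u}.\qquad\square$$

## 4. Bounding the Permanent from Below

We now prove Theorem 3.3. We first sort the edges into boundedly many types, which record the divisibility obstacles. We then study a sequential process that rebalances the weights after each step while keeping a budget for each type. Finally, we complete its output to a perfect matching. None of these steps is part of the algorithm.

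Suppose that no $r$ works, and choose a counterexample for each $r$. Then $n\to\infty$. Asymptotic notation refers to this sequence, and we pass to subsequences freely. In particular, the same part of the theorem fails throughout, and all weights are at most one.

It suffices to show that the matchings missing $O(1)$ vertices have total weight at least $n^{-O(1)}\Gamma$ and, when $M^*$ is given, that

$$\operatorname{per}x\ge n^{-O(1)}\,\Gamma\,x(M_0)\quad\text{for some }M_0\subseteq M^*\text{ with }|M_0|=O(1).\tag{1}$$

Indeed, $x(M_0)\ge x(B_r(M^*))$ once $r\ge|M_0|$.

### 4.1. Types

Write $v+f$ for $\{v\}\cup f$. Call an edge *heavy* if its weight is at least $n^{1-k}/4$. Let $N(v)$ be the family of $(k-1)$-sets $f$ for which $v+f$ is a heavy edge. The heavy edges at $v$ have total weight at least $1/2$, so $|N(v)|\ge\alpha n^{k-1}$ with $\alpha=1/(2C)$.

**Lemma 4.1.** *There are $\beta=\beta(k,C)>0$ and disjoint classes $P_1,\dots,P_h\subseteq V$, each of size at least $\beta n$, that cover all but at most $\alpha n/2$ vertices and have the following property. For distinct $u,v\in P_i$, there are at least $\beta n^{2k-1}$ triples $(z,f,g)$ with*

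$$z\in P_i,\qquad f\in N(u)\cap N(z),\qquad g\in N(v)\cap N(z),$$

*and with $\{u\},\{v\},\{z\},f,g$ pairwise disjoint.*

*Proof.* Let $X$ be the set of vertices not yet covered, and suppose that $|X|>\alpha n/2$. Call $(u,z)\in X^2$ *poor* if $|N(u)\cap N(z)|<\frac{\alpha^2}{32}\binom n{k-1}$. Choose a uniformly random $(k-1)$-set $f_0$, and let $Q=\{v\in X:f_0\in N(v)\}$.

We have $\mathbb E|Q|^2\ge\alpha^2|X|^2$, while the number $\nu$ of poor pairs in $Q^2$ has mean at most $\alpha^2|X|^2/32$. Thus $|Q|^2-16\nu\ge\alpha^2|X|^2/2$ for some $f_0$. For this choice, $|Q|\ge\alpha|X|/2$ and $\nu\le|Q|^2/16$.

Let the next class $P$ consist of those $u\in Q$ that form a poor pair with at most $|Q|/4$ vertices of $Q$. Then $|P|\ge3|Q|/4$. For any $u,v\in P$, at least $|Q|/4$ vertices $z\in P$ form a poor pair with neither. Each such $z\ne u,v$ has $\Omega(n^{2k-2})$ choices of $(f,g)$, of which $O(n^{2k-3})$ violate disjointness. □

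We call these triples *connectors* of $u$ and $v$. The vertices of a connector can be matched together with $u$, using $u+f$ and $z+g$, or together with $v$, using $z+f$ and $v+g$.

We give each vertex a label $\varphi(v)\in\mathbb Z^h$, and extend $\varphi$ to sets and matchings by summation. The label of $v\in P_i$ is the $i$th unit vector. The other vertices are *stray*. For a stray $v$, at least $\alpha n^{k-1}/2$ sets $f\in N(v)$ contain no stray vertex. Let $-\varphi(v)$ be the most frequent value of $\varphi(f)$ among them, and call the sets attaining it the *anchors* of $v$. After decreasing $\beta$, every stray vertex has at least $\beta n^{k-1}$ anchors.

The *type* of an edge is $\varphi(e)$. Thus a stray vertex and one of its anchors form an edge of type zero. If $w_\tau$ is the total weight of the edges of type $\tau$, then

$$\sum_\tau w_\tau\tau=\sum_vd(v)\varphi(v)=\varphi(V)+O(1).\tag{2}$$

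Passing to a subsequence, $h$ and the finite set of possible types are fixed, and every nonzero type is one of the following:

- *small*, with $w_\tau=O(1)$;
- *medium*, with $w_\tau\to\infty$ and $w_\tau=o(n)$;
- *large*, with $w_\tau=\Omega(n)$.

Call an edge *common* if its type is large or zero. Only $o(n^k)$ heavy edges are not common. We discard the $o(n^{2k-1})$ triples in which $z+f$ or $z+g$ is not common, and halve $\beta$. All four edges of every remaining connector are common.

**Lemma 4.2.** *If $M^*$ is a perfect matching, there are $M_0\subseteq M^*$ with $|M_0|=O(1)$ and integers $n_\tau=w_\tau+O(1)$ such that $M_0$ has only edges of small types and*

$$\varphi(V)-\varphi(M_0)=\sum_{\tau\text{ medium or large}}n_\tau\tau.$$

*Proof.* Let $\Lambda$ be the group generated by the medium and large types. By (2), the integer vector $\psi=\varphi(V)-\sum\lfloor w_\tau\rfloor\tau$, summed over these types, is bounded. We may assume that it is constant.

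Consider the nonnegative integer vectors $(j_\tau)$, indexed by the small types, with $\sum j_\tau\tau\in\psi+\Lambda$. This set does not depend on $n$, and by Dickson's lemma it has finitely many coordinatewise minimal elements. It contains the vector counting the edges of each small type in $M^*$. Choose $M_0\subseteq M^*$ to realize a minimal element below that vector. Then $\psi-\varphi(M_0)$ is one of finitely many elements of $\Lambda$, so it is a combination of medium and large types with bounded integer coefficients. □

Fix an integer $c_0\ge\max_\tau|n_\tau-w_\tau|$ independent of $n$. If no $M^*$ is given, put $M_0=\emptyset$ and $c_0=0$.

### 4.2. A Rebalancing Process

We choose three constants in order: a small $\eta\le1/3$ depending on $k$ and $\beta$; a large integer $K$, exceeding $w_\tau$ for all small types; and a large multiple $s_0$ of $k$. In this and the next subsection, implicit constants may depend on $\eta$ and $K$ but not on $s_0$.

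Extend $M_0$ to a matching $M_1$ by reserving $2K+c_0$ edges of each medium type, each of weight at least $n^{-k}$. This can be done greedily, because the lighter edges and the edges meeting a bounded set have total weight $O(1)$.

The process starts from $S=V\setminus V(M_1)$ and removes one edge at a time. In a given state, put

$$s:=|S|,\qquad p:=s/n,\qquad\hat x_e:=p^{1-k}x_e\quad(e\subseteq S).$$

Then $\hat x_e\le Cs^{1-k}$, and $\hat x_e\ge s^{1-k}/4$ for heavy edges. Let $\hat d(v)$ and $\hat w_\tau$ be the degrees and type totals of $\hat x$.

The *budget* $b_\tau$ of a nonzero type is $w_\tau$ minus the number of edges of that type drawn so far. A nonzero type is *active* if $pw_\tau\ge K$, and type zero is always active. Small types are never active. We take $s_0$ so large that large types are active whenever $s\ge s_0$.

A state is *good* if the following conditions hold.

- **(G1)** $|\hat d(v)-1|\le\eta$ for all $v\in S$.
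- **(G2)** Within $S$, every class has at least $\beta s/2$ vertices, any two vertices of a class have at least $\beta s^{2k-1}/2$ connectors, and every stray vertex has at least $\beta s^{k-1}/2$ anchors.
- **(G3)** For every active $\tau\ne0$, both $\hat w_\tau/(pw_\tau)$ and $b_\tau/(pw_\tau)$ are within $\eta$ of one.
- **(G4)** For every inactive $\tau$, we have $\hat w_\tau\le K^2$.

The initial state is good. While the state is good and $s>s_0$, the process draws an edge of an active type with probability proportional to the weights $y$ of Lemma 4.3 below. Otherwise it stops. It *succeeds* if it reaches $s=s_0$.

By (G3), a medium type has budget in $[1,2K]$ at the last step for which it is active. Hence every inactive type has

$$0\le b_\tau\le2K.\tag{3}$$

Together with (2), this gives, in every state reached,

$$\varphi(S)=\sum_{\tau\ne0\text{ active}}b_\tau\tau+O(1).\tag{4}$$

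We measure the imbalance of a state by

$$A:=\sum_{v\in S}(\hat d(v)-1)^2,\qquad\Delta:=1+A+\sum_{\tau\ne0\text{ active}}\frac{(b_\tau-\hat w_\tau)^2}{pw_\tau}.$$

**Lemma 4.3.** *In every good state reached, there are weights $y_e$ on the edges $e\subseteq S$ of active types such that*

1. *$\hat x_e/2\le y_e\le O(\hat x_e)$;*
2. *every active type $\tau\ne0$ has total weight $b_\tau$;*
3. *every vertex of $S$ has degree $1+O(1/s)$;*
4. *$\sum_e(y_e-\hat x_e)^2/\hat x_e=O(\Delta)$, summed over the edges of active types.*

*Proof.* We modify $\hat x$ in three steps. The constants $c_1,c_2$ below depend only on $k$ and $\beta$.

*Step 1: types.* Delete the inactive types, and multiply each active type $\tau\neq0$ by $b_\tau/\hat w_\tau\in[1-3\eta,1+3\eta]$. Let $\ell_\tau(v)$ be the $\hat x$-weight of type $\tau$ at $v$. The new degree of $v$ is $1+\sigma(v)$, where

$$\sigma(v)=\hat d(v)-1+\sum_{\tau\ne0\text{ active}}\ell_\tau(v)\Big(\frac{b_\tau}{\hat w_\tau}-1\Big)-\sum_{\tau\text{ inactive}}\ell_\tau(v).$$

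We have $\ell_\tau(v)\le2$ and $\sum_v\ell_\tau(v)=k\hat w_\tau$. Thus (G1), (G3), and (G4) give, for large $s_0$,

$$-1\le\sigma(v)\le5\eta,\qquad\|\sigma\|_1\le6\eta s,\qquad\|\sigma\|_2^2=O(\Delta).$$

*Step 2: stray vertices.* For each stray $v\in S$, subtract $\sigma(v)$ in equal shares from the edges $v+f$, where $f$ ranges over its anchors in $S$. These edges are heavy and contain no other stray vertex. Each changes by at most $8|\sigma(v)|\hat x_e/\beta$, and decreases only if $\sigma(v)>0$. Stray vertices now have degree one, and every other degree has changed by at most $2\|\sigma\|_1/(\beta s)$.

Only type zero was affected, so the degree-weighted sum of the labels is still $\sum_{\tau\ne0\text{ active}}b_\tau\tau$. By (4), the degree errors in each class sum to $O(1)$, and by (G2) their mean is $O(1/s)$. Let $\sigma'(v)$ be the degree error of $v$ minus the mean of its class, with $\sigma'=0$ on stray vertices. Then $\sigma'$ sums to zero on every class, and

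$$-c_1\le\sigma'(v)\le c_1\eta,\qquad\|\sigma'\|_1\le c_1\eta s,\qquad\|\sigma'\|_2^2=O(\Delta).$$

*Step 3: classes.* Within each class, choose amounts $\mu(u,v)\ge0$ whose row and column sums are the positive and negative parts $\sigma'_+(u)$ and $\sigma'_-(v)$. Divide $\mu(u,v)$ equally among the connectors $(z,f,g)$ of $u$ and $v$ in $S$. Subtract each share from $u+f$ and $z+g$, and add it to $z+f$ and $v+g$.

This moves degree from $u$ to $v$ and preserves all other degrees and all type totals. Properties 2 and 3 follow.

Only heavy common edges change in Step 3. Counting the connectors through a fixed edge $e$, its total change is at most

- $(8/\beta)\,\hat x_e\sum_{u\in e}\sigma'_+(u)$ in the role $u+f$;
- $(8/\beta)\,\hat x_e\sum_{v\in e}\sigma'_-(v)$ in the role $v+g$, where it only increases;
- $(8k/\beta)\,\hat x_e\|\sigma'\|_1/s$ in each of the roles $z+f$ and $z+g$.

Over the three steps, an edge of an active type therefore loses at most $c_2\eta\hat x_e$ and gains at most $c_2\hat x_e$. Taking $\eta\le1/(2c_2)$ gives property 1.

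Step 1 contributes $\sum_\tau(b_\tau-\hat w_\tau)^2/\hat w_\tau=O(\Delta)$ to the sum in property 4. In the other two steps, the change of $e$ divided by $\hat x_e$ is

$$O\Big(\sum_{v\in e}\big(|\sigma(v)|+|\sigma'(v)|\big)+\|\sigma'\|_1/s\Big).$$

Square this, multiply by $\hat x_e$, and sum. As $\hat d\le2$ and $\|\sigma'\|_1^2\le s\|\sigma'\|_2^2$, the result is $O(\|\sigma\|_2^2+\|\sigma'\|_2^2)=O(\Delta)$. □

### 4.3. Guarantees for the Process

The total weight of $y$ is $|y|=s/k+O(1)$. Hence a step removes a given vertex with probability $k/s+O(s^{-2})$, and a given pair with probability $O(s^{-2})$. A set of bounded size $j$ survives with probability $(1-k/s)^j(1+O(s^{-2}))$.

Take any fixed nonnegatively weighted family of $j$-sets, and let $X$ be its weight within $S$ divided by $s^j$. With a prime denoting the value after the step,

$$\mathbb E[X'\mid\text{state}]=X\,(1+O(s^{-2})).\tag{5}$$

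The error terms sum to $O(1/s)$ over all earlier steps. In the martingale arguments below, we freeze all quantities when the process stops. Let $D:=\frac1s\sum_{v\in S}(\hat d(v)-1)$ be the mean degree error.

**Lemma 4.4.** *The process succeeds with probability at least $0.9$. For each size $s$, we have $\mathbb E\Delta=O(1)$ and $\mathbb E|D|=O(1/s)$, where both quantities count as zero if that size is not reached.*

*Proof.* *Conditions (G1) and (G2).* Each normalized quantity in these conditions is of the form (5), is bounded, and changes by $O(1/s)$ in a step. Split the sizes into blocks $(t/2,t]$ with $t=2s_0,4s_0,\dots$. At the start of a block, only $O(t^2)$ of the quantities concern vertices that are still in $S$.

By the maximal form of Azuma's inequality, each moves by more than $t^{-1/4}$ during the block with probability $\mathrm e^{-\Omega(\sqrt t)}$. Both the total failure probability and the sum of the allowed movements tend to zero as $s_0$ grows. So these conditions fail with probability at most $0.05$.

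*Conditions (G3) and (G4).* Let $\tau\neq0$ be active, and let $X$ be either ratio in (G3). The first satisfies (5) with $j=k$. The second satisfies the same estimate, because $b_\tau$ drops by one with probability $b_\tau/|y|$. Both start at $1+O(1/w_\tau)$.

The drawn edge meets edges of type $\tau$ of total $\hat x$-weight at most $2k$, and at most $2k^2\hat w_\tau/s$ in expectation. Since also $pw_\tau\le s$, both ratios satisfy

$$\mathbb E[(X'-X)^2\mid\text{state}]\le\frac{c_3}{s\,pw_\tau}=\frac{c_3n}{s^2w_\tau},$$

where $c_3$ depends only on $k$. The martingale part of $X$ thus has variance at most $c_3/(pw_\tau)\le c_3/K$ while $\tau$ is active. The initial error and the drift together are below $\eta/2$. By Kolmogorov's inequality, $X$ violates (G3) with probability at most $4c_3/(\eta^2K)$. The same estimates give $\mathbb E(X-1)^2=O(1/(pw_\tau))$, so the sum over types in $\Delta$ has expectation $O(1)$.

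For any type with $w_\tau>0$, the ratio $\hat w_\tau/(pw_\tau)$ starts below $2$. By (5), it is a nonnegative supermartingale after division by a deterministic factor in $[1,2]$. It therefore reaches $K$ with probability at most $4/K$, and otherwise (G4) holds for $\tau$. For large $K$, conditions (G3) and (G4) fail with total probability at most $0.05$.

*The quantity $A$.* The increment $\xi_v$ of $\hat d(v)$ is $O(1/s)$. By (5), and because $v$ is removed with probability $O(1/s)$, we have $\mathbb E[\xi_v;\,v\text{ survives}]=O(s^{-2})$. Expanding the squares and using (G1),

$$\mathbb E[A'\mid\text{state}]\le(1-k/s)A+O(1/s).$$

Hence $A/s$ increases by $O(s^{-2})$ in expectation. Initially $A=O(1/n)$, so $\mathbb EA=O(1)$ at every size.

*The quantity $D$.* We have $1+D=kW(S)/(np^k)$, so $D$ has drift $O(s^{-2})$ by (5). Removing $e$ destroys $\hat x$-weight $\sum_{v\in e}\hat d(v)+O(1/s)$, and thus

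$$D'-D=\frac{k^2}sD-\frac ks\sum_{v\in e}(\hat d(v)-1)+O(s^{-2}).$$

As $D^2\le A/s$, this increment has conditional second moment $O((1+A)/s^3)$. The martingale part of $D$ therefore has variance $O(s^{-2})$. Its initial value and total drift are $O(1/s)$, which gives $\mathbb E|D|=O(1/s)$. □

**Lemma 4.5.** *Let $\mathcal M$ be a family of matchings such that, with probability at least $1/2$, the process succeeds and its drawn edges form a member of $\mathcal M$. Then $\sum_{M\in\mathcal M}x(M)\ge n^{-O(1)}\Gamma$.*

*Proof.* For the edge $e$ drawn at size $s$, let $\zeta_s=y_e/\hat x_e-1$. Put $\zeta_s=0$ if no edge is drawn. Summing over the edges of active types,

$$\mathbb E[\zeta_s\mid\text{state}]=\frac1{|y|}\Big(\sum_e\frac{(y_e-\hat x_e)^2}{\hat x_e}+|y|-\sum_e\hat x_e\Big).$$

By (G4), $\sum_e\hat x_e=(1+D)s/k-O(1)$. The conditional mean is therefore $O(\Delta/s+|D|)$. By properties 1 and 4 of Lemma 4.3, the conditional second moment is $O(\Delta/s)$.

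Splitting $\sum_s\zeta_s$ into its drift and martingale parts, Lemma 4.4 gives $\mathbb E|\sum_s\zeta_s|=O(\log n)$. By Markov's inequality, there is an event $\mathcal E$ of probability at least $1/4$ on which the process succeeds, its output is in $\mathcal M$, and $\sum_s\zeta_s\le O(\log n)$.

A successful run has a fixed number $T$ of steps, and each matching arises from at most $T!$ runs. Hence

$$\sum_{M\in\mathcal M}x(M)\ge\frac1{T!}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{\text{steps}}\frac{x_e|y|}{y_e}\Big].$$

With $t=s/k$, the factor of a step is at least $t\,(t/m)^{k-1}\exp(-\zeta_s-O(1/t))$. The $T$ values of $t$ are distinct integers in $[1,m]$. Their product is at least $T!$, and $\prod_t(t/m)\ge m!/m^m\ge\mathrm e^{-m}$. □

A successful run misses only $O(1)$ vertices of $V$. Lemmas 4.4 and 4.5 thus rule out the failure of part 1 of Theorem 3.3.

### 4.4. Completing the Matching

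Let $\Lambda_0$ be the group generated by the large types. Fix a constant $\ell$, and call a nonempty set $R$ *admissible* if $|R|\le\ell$ and $\varphi(R)\in\Lambda_0$. An *absorber* for $R$ is a matching $F$ of common edges, disjoint from $R$, such that $V(F)\cup R$ has a perfect matching. We require all edges of both matchings to have weight $\Omega(n^{1-k})$.

**Lemma 4.6.** *The probability that the process succeeds but its output lacks an absorber of size $O(1)$ for some admissible set is $o(1)$.*

*Proof.* We first construct many absorbers for a fixed $R$. Write $\varphi(R)$ as a difference of two sums of $O(1)$ large types. Every large type has $\Omega(n^k)$ edges of weight $\Omega(n^{1-k})$. Choose matchings $E^+$ and $E^-$ of such edges with $\varphi(R)=\varphi(E^+)-\varphi(E^-)$. Here and below, every choice avoids $R$ and all vertices chosen before.

The sets $H=R\cup V(E^-)$ and $H'=V(E^+)$ have the same label. Choose an anchor $f_v$ for every stray vertex $v\in H\cup H'$. Let $J$ consist of the non-stray vertices of $H$ and the vertices of the anchors chosen for $H'$. Define $J'$ symmetrically. Since $\varphi(v)=-\varphi(f_v)$, the sets $J$ and $J'$ have equally many vertices in each class. Pair them within classes and choose a connector for each pair.

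Let $F$ consist of $E^-$, the edges $v+f_v$ for stray $v\in H'$, and the connectors matched with their vertices in $J'$. It covers exactly the chosen vertices. The same vertices together with $R$ are covered by $E^+$, the edges $v+f_v$ for stray $v\in H$, and the connectors matched with their vertices in $J$. Thus $F$ is an absorber.

Every choice of $j$ new vertices had $\Omega(n^j)$ options, and every absorber arises in $O(1)$ ways. So for some $a=O(1)$ there are $\Omega(n^{ka})$ absorbers with $a$ edges, uniformly in $R$.

For a sufficiently small constant $\gamma>0$, at least half of these absorbers remain inside $S$ during the first $\gamma n$ steps. By Lemma 4.3, a step draws each of their remaining edges with probability $\Omega(n^{-k})$. If the process stops early, extend it for this argument by removing uniformly random $k$-subsets of $S$. Then each block of $a$ consecutive steps draws an absorber with conditional probability $\Omega(1)$. All blocks fail with probability $\mathrm e^{-\Omega(n)}$, and there are only $n^{O(1)}$ admissible sets. □

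*Proof of Theorem 3.3.* It remains to prove (1). Let $M$ be the output of a successful run. It has no edges of small types, and all medium types are inactive at the end of the run. By (3), the number of edges of a medium type $\tau$ in $M\cup M_1$ is between $w_\tau+c_0$ and $w_\tau+2K+c_0$. Delete $O(1)$ of them so that exactly $n_\tau$ remain.

The uncovered set $R$ has size at most a constant $\ell$, and $\varphi(R)\in\Lambda_0$ by Lemma 4.2. Let $\mathcal M$ be the family of successful outputs that contain an absorber of size $O(1)$ for every admissible set. By Lemmas 4.4–4.6, it has total weight at least $n^{-O(1)}\Gamma$.

Let $M\in\mathcal M$. Absorbers have no edges of medium types, so they survive the deletion. If $R$ is nonempty, we use one to cover it. This gives a perfect matching $M'$.

In passing from $M$ to $M'$, we removed $O(1)$ edges of weight at most one, and added $M_0$ and $O(1)$ edges of weight at least $n^{-k}$. Hence $x(M')\ge n^{-O(1)}x(M_0)x(M)$. Moreover, each $M'$ arises from at most $n^{O(1)}$ matchings $M$. Summing over $\mathcal M$ proves (1). □

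## 5. Relation to Previous Work

We now compare the results with earlier ones and indicate where the ingredients come from.

### 5.1. Matrices and Graphs

For $k=2$, an FPRAS is known without flatness. For nonnegative matrices it is due to Jerrum et al. (2004), with a recent $\tilde O(n^3)$-time version by Chen et al. (2026), and OpenAI (2026) give one for general graphs. Our approximation scheme is therefore of interest for $k\ge3$, where no scheme for all instances exists unless $\mathrm{RP}=\mathrm{NP}$. It extends the dense setting of Huber (2006) and Huber & Law (2008) to every fixed order.

### 5.2. Entropy and Importance Weights

The random-order argument is due to Radhakrishnan (1997), and Linial & Luria (2014) carried it to higher dimensions. Lemma 3.2 is an argument of this kind. Alimohammadi et al. (2023) use a random order to bound the relative entropy between the target and an SIS proposal for dense bipartite graphs. Liu et al. (2015) derive bounded importance weights from variational bounds using mixtures whose density can be evaluated. Theorem 2.4 gives exact samples without evaluating the density. Its power-series reduction to a linear Bernoulli factory follows Nacu & Peres (2005).

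### 5.3. Dense Hypergraphs

Barvinok & Samorodnitsky (2011) determine the permanent of a balanced weighting within a polynomial factor when all weights of the complete, or complete $k$-partite, hypergraph are within a constant factor of each other. Barvinok (2016) obtains arbitrary accuracy in quasi-polynomial time for tensors with all entries close to one. Our results allow arbitrary zeros and arbitrarily small entries.

Extending Cuckler & Kahn (2009), Kwan et al. (2024) consider *Dirac hypergraphs*, whose minimum $d$-degree exceeds the threshold for a perfect matching by a fixed positive fraction. They show that the number of perfect matchings is $\mathrm e^{\mathsf h+o(n)}\Gamma$, where $\mathsf h$ is the maximum of $\sum_ex_e\log(1/x_e)$ over weightings of the edges with all degrees one. They ask how small the error can be made. Their class is contained in ours.

**Proposition 5.1.** *In a Dirac hypergraph, the maximum-entropy weighting is a scaling of the all-ones weighting of the edges, and $x_e=\Theta(n^{1-k})$ on every edge. Consequently, the number of perfect matchings is $n^{\pm O(1)}\mathrm e^{\mathsf h}\Gamma$.*

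*Proof.* We use two facts from Kwan et al. (2024, Lemma 3.2 and Facts 2.4–2.5). Some weighting $x^\circ$ with all degrees one has weight $\Theta(n^{1-k})$ on every edge. Also, every vertex lies in at least $(1/2+\Omega(1))\binom{n-1}{k-1}$ edges.

As $x^\circ$ is positive, so is the maximizer $x$, and Lagrange multipliers give $x_e=\prod_{v\in e}\rho_v$. Thus $\xi_e=\log(n^{k-1}x_e)$ is a sum of vertex terms, and $\sum x^\circ_e\xi_e=\sum x_e\xi_e\ge-n$. Since $(\xi_e)_+\le n^{k-1}x_e$, it follows that $\sum_e(\xi_e)_-=O(n^k)$.

Call $v$ *typical* if $\sum_{e\ni v}(\xi_e)_-\le Bn^{k-1}$. For a large constant $B$, there are $\Omega(n^k)$ edges consisting of typical vertices, so one of them has weight $O(n^{1-k})$. For a typical $v$ and any $u$, there are $\Omega(n^{k-1})$ sets $f$ that form an edge with both. At least half of them have $\xi_{v+f}\ge-O(1)$. Hence $1\ge\sum_fx_{u+f}=\Omega(\rho_u/\rho_v)$.

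It follows that every $\rho_u$ is $O(n^{(1-k)/k})$, and the degree constraints give the matching lower bound. Finally, $\prod_v\rho_v=\mathrm e^{-\mathsf h}$, so the count follows from Lemma 3.2 and Theorem 3.3. □

Section 4 builds on several known ideas. Cuckler & Kahn (2009) and Kwan et al. (2024) use random processes guided by fractional matchings, and shift weight along small configurations. Absorption is due to Rödl et al. (2009), and connectors follow Lo & Markström (2015). Lattices of edge types underlie the decision algorithms of Keevash et al. (2015), Han (2017), and Gan & Han (2022). Lemma 4.1 is a dependent random choice argument in the manner of Gowers (1998). What we add is the rebalancing with a budget for each type. It handles types on all scales between $1$ and $n$ while losing only $O(\log n)$ in the logarithm of the count.

## 6. Concluding Remarks

We showed that an upper bound need not nest to give accuracy guarantees: it is enough that it bounds the geometric mean of the weights over the routes to each object. With this analysis, the greedy proposal leads to an FPRAS for the permanent of every flat tensor of fixed order.

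The result is theoretical, and we have not evaluated it empirically. Our proof gives no explicit value for the exponent $r$ in Theorem 3.3. The exact sampler and its stopping rule do not need to know $r$, whereas the estimator for arbitrary weights does. It remains open whether the exponent of $n$ can be made independent of $C$, and whether a polynomial-time scheme exists when $C$ grows like a small power of $n$.

## References

Alimohammadi, Y., Diaconis, P., Roghani, M., and Saberi, A. Sequential importance sampling for estimating expectations over the space of perfect matchings. *Ann. Appl. Probab.*, 33, 2023.

Barvinok, A. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

Barvinok, A. and Samorodnitsky, A. Computing the partition function for perfect matchings in a hypergraph. *Comb. Probab. Comput.*, 20, 2011.

Chen, X., Guo, H., Vigoda, E., and Yang, X. An $\tilde O(n^3)$-time FPRAS for the permanent. arXiv:2609.20717, 2026.

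Cuckler, B. and Kahn, J. Hamiltonian cycles in Dirac graphs. *Combinatorica*, 29, 2009.

Dagum, P., Karp, R. M., Luby, M., and Ross, S. M. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.*, 29, 2000.

Gan, L. and Han, J. On the Keevash–Knox–Mycroft conjecture. arXiv:2202.04246, 2022.

Gonzalez, T. F. Clustering to minimize the maximum intercluster distance. *Theor. Comput. Sci.*, 38, 1985.

Gowers, W. T. A new proof of Szemerédi's theorem for arithmetic progressions of length four. *Geom. Funct. Anal.*, 8, 1998.

Han, J. Decision problem for perfect matchings in dense $k$-uniform hypergraphs. *Trans. Am. Math. Soc.*, 369, 2017.

Harviainen, J. and Koivisto, M. Estimating the permanent by nesting importance sampling. In *ICML*, 2024.

Huber, M. Exact sampling from perfect matchings of dense regular bipartite graphs. *Algorithmica*, 44, 2006.

Huber, M. Nearly optimal Bernoulli factories for linear functions. *Comb. Probab. Comput.*, 25, 2016.

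Huber, M. and Law, J. Fast approximation of the permanent for very dense problems. In *SODA*, 2008.

Jerrum, M., Sinclair, A., and Vigoda, E. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 51, 2004.

Keevash, P., Knox, F., and Mycroft, R. Polynomial-time perfect matchings in dense hypergraphs. *Adv. Math.*, 269, 2015.

Kuck, J., Dao, T., Rezatofighi, H., Sabharwal, A., and Ermon, S. Approximating the permanent by sampling from adaptive partitions. In *NeurIPS*, 2019.

Kwan, M., Safavi, R., and Wang, Y. Counting perfect matchings in Dirac hypergraphs. arXiv:2408.09589, 2024.

Linial, N. and Luria, Z. An upper bound on the number of high-dimensional permutations. *Combinatorica*, 34, 2014.

Liu, Q., Fisher, J. W., and Ihler, A. Probabilistic variational bounds for graphical models. In *NeurIPS*, 2015.

Lo, A. and Markström, K. $F$-factors in hypergraphs via absorption. *Graphs Comb.*, 31, 2015.

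Nacu, Ş. and Peres, Y. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 15, 2005.

OpenAI. A fully polynomial randomized approximation scheme for perfect matchings in general graphs. Preprint, github.com/openai/math, 2026.

Radhakrishnan, J. An entropy proof of Bregman's theorem. *J. Comb. Theory A*, 77, 1997.

Rödl, V., Ruciński, A., and Szemerédi, E. Perfect matchings in large uniform hypergraphs with large minimum collective degree. *J. Comb. Theory A*, 116, 2009.
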